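# Exact Asymptotics of the Approximation Error in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well balls of a reproducing kernel Hilbert space approximate functions on a convex body. For a convolution type kernel with a radially decreasing Fourier transform, the norm needed to reproduce all frequencies up to a given level has a sharp threshold. The threshold is the value of an obstacle problem for subharmonic functions, and it depends on the body only through its diameter. We solve this problem explicitly for a large class of kernels and obtain the approximation error of Sobolev classes with its exact asymptotic constant. Gaussian, inverse multiquadric and Matérn kernels are included. We also find the exact asymptotics for Gaussian kernels with a free variance, which answers a question of D.-X. Zhou.

## 1. Introduction

A kernel method for regression uses samples to select a function of moderate norm in a reproducing kernel Hilbert space (RKHS). One part of its error comes from the sampling. The other is the distance from the regression function to a ball of the RKHS; see [1]. This paper concerns the second part.

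Throughout, $X\subset\mathbb R^n$ is a compact convex set with nonempty interior and Euclidean diameter $D$. Functions and measures on $X$ are real. We write $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and for $s>0$ we put $\|f\|_{H^s}^2=(2\pi)^{-n}\int\langle\xi\rangle^{2s}|\hat f|^2d\xi$. The sign $\sim$ means that a ratio tends to $1$.

**Definition 1.** A *convolution type kernel* here means $K(x,y)=k(x-y)$, where $k$ is continuous and $\hat k$ is even, bounded, integrable, and bounded below by a positive constant on each bounded set. Its RKHS on $X$ is $(\mathcal H_K,\|\cdot\|_K)$. The *approximation errors* of a function and of the Sobolev class are
$$I(f,R)=\inf_{\|g\|_K\le R}\|f-g\|_{L^2(X)},\qquad E_s(R)=\sup_{\|f\|_{H^s}\le1}I(f,R).\tag{1}$$

Zhou [2] showed that $\mathcal H_K$ is dense in $C(X)$ for these kernels. His main quantitative result [2, Theorem 16] approximates a band-limited function by an element of $\mathcal H_K$ whose norm is controlled by the minimum of $\hat k$ over a band. For a fixed Gaussian kernel it gives $E_s(R)=O((\log R)^{-s/4})$. Logarithmic bounds of this kind go back to Smale and Zhou [3], and their rate was conjectured in [4] to be suboptimal.

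Better orders are known for the Gaussian. Frequency truncation gives $O((\log R)^{-s/2})$; see van der Vaart and van Zanten [5]. The weighted polynomials used by Lin and Reimherr [6] have norm $e^{O(q\log q)}$ in degree $q$, which leads to $O((\log R/\log\log R)^{-s})$.

Our first aim is a sharp form of [2, Theorem 16], with a matching converse and with constants independent of the kernel. This is Theorem 7. It yields an asymptotic equality for $E_s(R)$ in Theorem 8. Here are two cases, both proved in Section 4.

**Example 2.** For $k(x)=\exp\{-|x|^2/\sigma^2\}$ with any fixed $\sigma>0$,
$$E_s(R)\sim\left(\frac{D\log\log R}{4\log R}\right)^{s}.\tag{2}$$
For $k(x)=(\tau^2+|x|^2)^{-\nu}$ with $\tau>0$ and $\nu>n/2$,
$$E_s(R)\sim\left(\frac2\tau\,\operatorname{AGM}\Big(1,\coth\frac{\pi D}{2\tau}\Big)\log R\right)^{-s},\tag{3}$$
where AGM is the arithmetic-geometric mean.

We know of no earlier asymptotic equality for $E_s(R)$ with an analytic kernel on a bounded domain. The closest exact results are Widom's asymptotics [7] for the eigenvalues of convolution operators on an interval.

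Our second aim is to solve [2, Problem 20]. It asks for the optimal rate when the variance of the Gaussian $K_\sigma$ may depend on $f$ and $R$, that is, for the decay of
$$V_s(R)=\sup_{\|f\|_{H^s}=1}\ \inf_{\sigma>0}\ \inf_{\|g\|_{K_\sigma}\le R}\|f-g\|_{L^2(X)}.\tag{4}$$
The bound in [2] is $O((\log R)^{-s})$, and the construction of Eberts and Steinwart [8] gives $O(R^{-2s/n})$.

**Example 3.** We have $V_s(R)\sim C_{s,X}\,R^{-2s/n}(\log R)^{-s/2}$. The constant is computed in Theorem 10.

## 2. An Obstacle Problem for Convolution Type Kernels

Fix a norm $\|\cdot\|$ on the frequency space, with balls $B_t=\{\xi:\|\xi\|\le t\}$. Let $2a$ be the diameter of $X$ in the dual norm $\|\cdot\|_*$. For real $t$ set
$$\Lambda(t)=\Big(\inf_{B_{|t|}}\hat k\Big)^{-1/2},\qquad Q(t)=\log\Lambda(t).\tag{5}$$
For the maximum norm, $\Lambda(\pi r)$ is the function $\Lambda_k(r)$ of [2, 3]. We call the kernel *monotone* if $\hat k(\xi)$ is a nonincreasing function of $\|\xi\|$. In that case $\hat k(\xi)=\Lambda(\|\xi\|)^{-2}$.

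Let $\mathcal S_A$ be the set of subharmonic functions on $\mathbb C$ with $u(z)\le A|\operatorname{Im}z|$. Both $\log|\sin z|$ and $\log|\operatorname{sinc}z|$ belong to $\mathcal S_1$, where $\operatorname{sinc}z=(\sin z)/z$. By the Phragmén–Lindelöf principle, $u\in\mathcal S_A$ implies $u-\sup_{\mathbb R}u\in\mathcal S_A$.

**Definition 4.** A function $u\in\mathcal S_a$ is *admissible for* $(m,L)$ if $u(m)=0$ and $u\le Q-L$ on $\mathbb R$. For $m>0$ put
$$Q^*(m)=\sup\{L:\text{ some }u\text{ is admissible for }(m,L)\},\qquad\Lambda^*(m)=e^{Q^*(m)}.\tag{6}$$

The definition makes sense for every even $Q$ that is nondecreasing on $[0,\infty)$. The map $Q\mapsto Q^*$ preserves order and commutes with adding constants.

**Lemma 5.** *The function $Q^*$ is nondecreasing, and $Q(0)\le Q^*(m)\le Q(m)$. For each $\rho>1$ there is $c=c(\rho,a)>0$ such that*
$$Q^*(\rho m)\ge\min\{Q^*(m)+cm,\ Q(m)\},\qquad m>0.\tag{7}$$

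*Proof.* The function $u=0$ gives $Q^*(m)\ge Q(0)$, and evaluation at $m$ gives $Q^*(m)\le Q(m)$. Let $u$ be admissible for $(m,L)$, let $N=2a(\rho-1)m/\pi$, and put
$$v(z)=u(z/\rho)+N\log\Big|\sin\frac{\pi z}{2\rho m}\Big|.$$
Then $v\in\mathcal S_a$ and $v(\rho m)=0$. For $|t|\le m$ we have $v(t)\le Q(t)-L+N\log\sin\frac{\pi}{2\rho}$. For $|t|>m$ we have $v(t)\le0\le Q(t)-Q(m)$. This proves (7), which implies the monotonicity. □

When $Q$ is convex in $\log t$, the problem can be solved in closed form. Equation (8) below is an analogue of the Mhaskar–Rakhmanov–Saff equation, and the construction adapts the singular integral method for equilibrium measures in an external field [9]. Batenkov, Demanet and Mhaskar [10] applied that theory to the related problem of extrapolating entire functions.

**Theorem 6.** *Let $Q(t)=Q(0)+\int_0^{|t|}q(x)\,dx/x$, where $q$ is nondecreasing and locally Hölder continuous on $[0,\infty)$, with $q(0)=0$ and $q>0$ elsewhere. Given $m>0$, there is a unique $b\in(0,m)$ such that*
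$$\frac2\pi\int_0^b\frac{q(t)\,dt}{\sqrt{(b^2-t^2)(m^2-t^2)}}=a.\tag{8}$$
*With*
$$\Gamma(z)=\frac2\pi\sqrt{(z^2-b^2)(m^2-z^2)}\int_0^b\frac{q(t)\,dt}{(z^2-t^2)\sqrt{(b^2-t^2)(m^2-t^2)}},\tag{9}$$
*we have*
$$Q^*(m)=Q(b)+\int_b^m\Gamma(x)\,dx.\tag{10}$$

*Proof.* The substitution $t=b\sin\vartheta$ shows that the left side of (8) increases continuously and strictly from $0$ to $\infty$ with $b$. So $b$ exists and is unique. Denote the right side of (10) by $L$.

*Construction.* Let $S(z)$ be the branch of $\sqrt{(z^2-b^2)(m^2-z^2)}$ in the upper half-plane that is positive on $(b,m)$. Its boundary values are $i|S|$ on $(-b,b)$ and $-i|S|$ on $(m,\infty)$. We have $\Gamma(-\bar z)=-\overline{\Gamma(z)}$, and (8) gives $\Gamma(z)=-ia+O(|z|^{-2})$ at infinity.

Put $p(t)=q(t)/\sqrt{m^2-t^2}$. Then
$$z\Gamma(z)=\frac{S(z)}\pi\int_{-b}^b\frac{p(|t|)\,dt}{(z-t)\sqrt{b^2-t^2}}.$$
By the classical boundary theory of Cauchy integrals with Hölder densities [11, Chapters 2 and 4], this function is continuous on the closed half-plane and Hölder continuous near $0$. It vanishes at $0$, because the density is even and vanishes there. Hence $\Gamma$ has a primitive that is continuous on the closed half-plane.

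Using
$$\int_0^b\frac{dt}{(z^2-t^2)\sqrt{b^2-t^2}}=\frac{\pi}{2z\sqrt{z^2-b^2}},$$
we find for $x\in(0,m)\setminus\{b\}$ the boundary value
$$\Gamma(x)=Q'(x)-\frac2\pi S(x)\int_0^b\frac{p(x)-p(t)}{(x^2-t^2)\sqrt{b^2-t^2}}\,dt.$$
The last integral is nonnegative, since $p$ is nondecreasing. Together with (9), this shows that

- $\operatorname{Re}\Gamma=Q'$ and $\operatorname{Im}\Gamma\le0$ on $(0,b)$;
- $0\le\Gamma\le Q'$ on $(b,m)$;
- $\operatorname{Re}\Gamma=0$ and $\operatorname{Im}\Gamma\le0$ on $(m,\infty)$.

Define $u(z)=\operatorname{Re}\int_m^z\Gamma$ in the closed upper half-plane, and extend it by $u(\bar z)=u(z)$. It is continuous and even. Its upward normal derivative on $\mathbb R\setminus\{0\}$ is $-\operatorname{Im}\Gamma\ge0$. So $u$ is subharmonic off $0$, and by continuity on all of $\mathbb C$. It is harmonic in
$$\Omega=\mathbb C\setminus\big((-\infty,-m]\cup[-b,b]\cup[m,\infty)\big).$$
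On the real line, $u=Q-L$ for $|x|\le b$, $u=0$ for $|x|\ge m$, and $u\le\min\{0,Q-L\}$ everywhere. Finally, $u-a|\operatorname{Im}z|$ is bounded and harmonic in each half-plane, so it is nonpositive. Thus $u$ is admissible for $(m,L)$.

*Optimality.* Suppose that $v$ is admissible for $(m,L+\eta)$ with $\eta>0$. Then $v-u$ is subharmonic and bounded above in $\Omega$. It is at most $-\eta$ on $[-b,b]$ and at most $0$ on the two rays. Hence $v\le u-\eta\omega$, where $\omega$ is the harmonic measure of $[-b,b]$ in $\Omega$.

In the variable $\sqrt{m-z}$, the function $\omega$ is positive and harmonic on a half-disc and vanishes on its diameter. Therefore $\omega(z)\ge c\operatorname{Re}\sqrt{m-z}$ near $m$. The mean of $v$ over a small circle $|z-m|=\epsilon$ is then at most $a\epsilon-c'\eta\sqrt\epsilon<0$. This contradicts $v(m)=0$. □

## 3. Approximation of Band-Limited Functions

Let $PW_m$ be the space of real $f\in L^2(\mathbb R^n)$ with $\hat f$ supported in $B_m$, and let $P_m$ be the orthogonal projection onto it. We use two standard facts about $\mathcal H_K$ [12, Chapter 10]. For $g\in L^2(\mathbb R^n)$ and for a finite measure $\mu$ on $X$,
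$$\big\|g|_X\big\|_K^2\le(2\pi)^{-n}\int\frac{|\hat g|^2}{\hat k},\qquad[\mu]:=\sup_{\|g\|_K\le1}\int g\,d\mu=\Big((2\pi)^{-n}\int\hat k\,|\hat\mu|^2\Big)^{1/2}.\tag{11}$$
The notation $[\varphi]$ refers to the measure $\varphi\,dx$.

In [2, Theorem 16], a function $f\in PW_m$ is approximated with the norm bound $\Lambda(m')\|f\|_{L^2}$ for some $m'\ge m$. Our main result shows that the true cost is $\Lambda^*$, which can be far smaller. For the Gaussian, $Q(m)$ has order $m^2$, while $Q^*(m)$ has order $m\log m$.

**Theorem 7.** *For every $\rho>1$ there are $c,m_0>0$, depending only on $\rho$, $X$ and the norm $\|\cdot\|$, such that the following hold for every convolution type kernel and every $m\ge m_0$.*

(i) *For each $f\in PW_m$ there is $g\in\mathcal H_K$ with*
$$\|g\|_K\le\min\{\Lambda(m),\Lambda^*(\rho m)\}\,\|f\|_{L^2},\qquad\|f-g\|_{C(X)}\le e^{-cm}\|f\|_{L^2}.\tag{12}$$

(ii) *If the kernel is monotone, there is $f\in PW_{\rho m}$ with $\|f\|_{L^2}=1$ such that*
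$$\|f-g\|_{L^2(X)}\ge\frac1\rho-\frac{\|g\|_K}{\Lambda^*(m)}\qquad\text{for all }g\in\mathcal H_K.\tag{13}$$

Part (i) is proved by making the duality behind [2, Theorem 4] quantitative, so the approximant is not an interpolant as it is in [2, Theorem 16]. The gain comes from the analyticity of $\hat\mu$, which is also exploited in the deconvolution of compactly supported densities [13].

Part (ii) uses the one-variable case of the Ohsawa–Takegoshi theorem [14]. It states that if $U$ is subharmonic on $\mathbb C$ and $U(z_0)=0$, then there is an entire function $G$ with
$$G(z_0)=1,\qquad\int_{\mathbb C}\frac{|G(z)|^2e^{-2U(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le C_0,\tag{14}$$
where $C_0$ is an absolute constant.

*Proof.* All constants and all $o(1)$ terms (as $m\to\infty$) in this proof are independent of the kernel. We may assume that $\rho\le3/2$.

(i) Let $\|f\|_{L^2}=1$ and $L=Q^*(\rho m)$. If $L\ge Q(m)$, take $g=f$ and use (11). So assume $L<Q(m)$. We claim that there is $c_1>0$ such that, for large $m$ and every measure $\mu$ on $X$ of total variation at most $1$,
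$$[\mu]\le m^ne^{-L}\quad\Longrightarrow\quad\sup_{B_m}|\hat\mu|\le e^{-c_1m}.\tag{15}$$

The claim suffices. By the Hahn–Banach theorem, the distance in $C(X)$ from $f$ to $\{\|g\|_K\le e^L\}$ is the supremum of $\int f\,d\mu-e^L[\mu]$ over these measures. For large $m$, the Cauchy–Schwarz inequality gives $\int f\,d\mu\le m^n\sup_{B_m}|\hat\mu|\le m^n$. So (15) bounds the distance by $m^ne^{-c_1m}$, and (12) holds with $c=c_1/2$.

To prove (15), write $\rho=r^3$ and fix an integer $\ell$ with $1+\frac n{2\ell}\le r$. The Gagliardo–Nirenberg inequality [15] on $B_1$ reads
$$\|F\|_{\infty}^{1+n/(2\ell)}\le C\,\|F\|_{L^2}\,\|F\|_{C^\ell}^{n/(2\ell)}.$$
Apply it to $F=\hat\mu(t\,\cdot)$ with $t>0$. Here $|F|\le1$, $\|F\|_{C^\ell}\le C(1+t)^\ell$, and $\|F\|_{L^2(B_1)}\le Ct^{-n/2}\Lambda(t)[\mu]$. Under the hypothesis of (15) we obtain
$$\sup_{B_t}|\hat\mu|^r\le Cm^n(m/t)^{n/2}e^{Q(t)-L},\qquad0<t\le m.\tag{16}$$

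Define $A>0$ by $A\log\sin\frac{\pi}{2\rho}=-2$. Choose $\gamma>0$ so small that $\frac{a+\gamma}r+\frac{\pi A\gamma}{2\rho}\le a$, and set
$$N=\gamma m,\qquad c_1=\gamma\log\frac{\operatorname{sinc}1}{\operatorname{sinc}r}.$$

Suppose that $|\hat\mu(t_0\theta)|>e^{-c_1m}$ for some $\|\theta\|=1$ and $|t_0|\le m$. The numbers $x\cdot\theta$, $x\in X$, fill an interval of length at most $2a$. If $x_\theta$ is its midpoint, then
$$u(z)=\log\big|e^{ix_\theta z}\hat\mu(z\theta)\big|+N\log|\operatorname{sinc}(z/m)|$$
belongs to $\mathcal S_{a+\gamma}$. We have $u(t_0)>N\log\operatorname{sinc}r\ge-N$, whereas $u(t)\le N\log\operatorname{sinc}r$ for $|t|\ge rm$. So $u$ attains its maximum over $\mathbb R$ at a point $t_1$ with $|t_1|\le rm$ and $u(t_1)\ge-N$. Put
$$v(z)=r\Big\{u\Big(\frac{t_1z}{\rho m}\Big)-u(t_1)\Big\}+AN\log\Big|\sin\frac{\pi z}{2\rho m}\Big|.$$
Since $u-u(t_1)\in\mathcal S_{a+\gamma}$ and $|t_1|/(\rho m)\le r^{-2}$, the choice of $\gamma$ gives $v\in\mathcal S_a$. Also $v(\rho m)=0$.

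Let $0<|t|\le m$. The point $t_1t\theta/(\rho m)$ lies in $B_{|t|}$, so (16) gives
$$v(t)\le Q(t)-L+\log(Cm^n)+\frac n2\log\frac m{|t|}+rN+AN\log\Big|\sin\frac{\pi t}{2\rho m}\Big|.$$
Split the coefficient $AN$ as $\frac n2+(AN-\frac n2)$. The first part cancels $\frac n2\log(m/|t|)$ up to a constant, and the second contributes at most $-2N+C$. Thus, for large $m$,
$$v(t)\le Q(t)-L-(2-r)\gamma m+O(\log m)\le Q(t)-L-1.$$
Moreover $v(0)=-\infty$, and $v(t)\le0\le Q(t)-Q(m)$ for $|t|>m$. Hence $Q^*(\rho m)\ge\min\{L+1,Q(m)\}>L$. This contradiction proves (15).

(ii) We construct an entire function of one variable and turn it into a test function on $X$. Now write $\rho=r^5$, $m_1=r^3m$ and $L=Q^*(m)-1/m$. Let $u$ be admissible for $(m,L)$ and put $U(z)=ru(z/r^3)$. Then $U\in\mathcal S_{a/r^2}$ and $U(m_1)=0$. Let $G$ be given by (14) with $z_0=m_1$.

Fix a real $t\ne0$. On the interval $J=[-r^3|t|,r^3|t|]$ we have $U\le-r(L-Q(t))_+$. The maximum principle in the two half-planes gives
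$$U(z)\le a|\operatorname{Im}z|-r(L-Q(t))_+\,\omega(z),$$
where $\pi\omega(z)$ is the angle that $J$ subtends at $z$. By scaling, there is $\eta=\eta(r)\in(0,1)$ such that $\omega\ge1/r$ for $|z-t|\le\eta|t|$. So $U\le a-(L-Q(t))_+$ on the disc of radius $\eta\min\{1,|t|\}$ about $t$.

Apply the sub-mean value inequality to $|G|^2$, first on this disc and then on arbitrary unit discs. By (14),
$$|G(t)|\le C\Big(1+\frac1{|t|}\Big)(1+|t-m_1|)^2\min\{1,\Lambda(t)e^{-L}\},\tag{17}$$
$$|G(z)|\le C(1+|z-m_1|)^2e^{a|\operatorname{Im}z|/r^2}.$$

Let $N$ be the integer part of $(a/r-a/r^2)m_1/\pi$, and put
$$G_1(z)=G(z)\operatorname{sinc}^N\frac{\pi(z-m_1)}{m_1},\qquad H(z)=G_1(z)+\overline{G_1(-\bar z)}.$$
For real $t\notin[m,r^4m]$, the modulus of the sinc factor is at most a constant smaller than $1$. It is also $O(|t|/m)$ and $O(m/|t-m_1|)$. One of the $N$ factors absorbs the term $1/|t|$ in (17), three provide decay at infinity, and the product of the others is exponentially small. Therefore, for some $c_2>0$ and all large $m$, we have $|H(m_1)|\ge1/2$ and
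$$|H(t)|\le\frac{e^{-c_2m}}{1+|t|}\min\{1,\Lambda(t)e^{-L}\},\qquad|t|\notin[m,r^4m].\tag{18}$$

The function $H$ has exponential type at most $a/r$, lies in $L^2(\mathbb R)$, and satisfies $H(-t)=\overline{H(t)}$. By the Paley–Wiener theorem, $H=\hat h$ for a real $h$ supported in $[-a/r,a/r]$. Since $\|h\|_{L^1}\ge1/2$, the norm $\|H\|_{L^2}$ is bounded below by a positive constant.

By convexity, $X$ contains a translate of $[-a,a]w$ for some $w$ with $\|w\|_*=1$. Choose $\theta$ with $\|\theta\|=\theta\cdot w=1$. Shrinking the segment by the factor $1/r$ towards an interior point, we find $x_0$ and a neighborhood $Y$ of $0$ in $\theta^\perp$ such that
$$x_0+[-a/r,a/r]w+Y\subset X.$$
Fix a nonzero $\psi\in C_c^\infty(Y)$; for $n=1$ this factor is omitted. Let $\varphi(x_0+\lambda w+y)$ be the positive multiple of $h(\lambda)\psi(y)$ for which $\|\varphi\|_{L^2}=1$. Then $\varphi$ is supported in $X$.

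Use the linear coordinates $t=\xi\cdot w$ and $\xi'$, the orthogonal projection of $\xi$ onto $\theta^\perp$. They satisfy $|t|\le\|\xi\|\le|t|+C|\xi'|$, and $|\hat\varphi(\xi)|$ is proportional to $|H(t)\hat\psi(\xi')|$. So under the probability measure $(2\pi)^{-n}|\hat\varphi|^2d\xi$, the variable $t$ has density $|H|^2/\|H\|_{L^2}^2$, and the law of $\xi'$ is fixed. By (18), it follows that $\|P_{\rho m}\varphi\|_{L^2}=1-o(1)$.

The kernel is monotone, so $\hat k(\xi)\le\Lambda(t)^{-2}$. Using (18) once more, we get
$$[\varphi]^2\le\Lambda(m)^{-2}+o(1)e^{-2L}\le(1+o(1))\Lambda^*(m)^{-2}.$$
Take $f=P_{\rho m}\varphi/\|P_{\rho m}\varphi\|_{L^2}$. Then
$$\|f-g\|_{L^2(X)}\ge\int(f-g)\varphi\,dx\ge1-o(1)-(1+o(1))\frac{\|g\|_K}{\Lambda^*(m)}.$$
This gives (13) when $\|g\|_K\le\Lambda^*(m)$. For larger $\|g\|_K$, (13) is trivial. □

## 4. Approximation Error for Sobolev Classes

From now on the norm is Euclidean, so $a=D/2$. The hypothesis of the next theorem only asks that $\Lambda$ grow faster than $t^s$. It imposes no smoothness or regular variation on $\hat k$.

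**Theorem 8.** *Suppose that $\liminf_{t\to\infty}\Lambda(T_0t)/\Lambda(t)>T_0^s$ for some $T_0>1$, and put*
$$\Psi(R)=\sup_{m\ge1}\Big\{m^{-s}-\frac R{\Lambda^*(m)}\Big\}.\tag{19}$$
*Then $E_s(R)\le(1+o(1))\Psi(R)$ as $R\to\infty$. If the kernel is monotone, then $E_s(R)\sim\Psi(R)$.*

*Proof.* *Regularity of $\Psi$.* By the hypothesis, there are $\beta>s$ and $c_0>0$ with $\Lambda(Tm)\ge c_0T^\beta\Lambda(m)$ for all $T,m\ge1$. For $T\ge2$, Lemma 5 with $\rho=2$ gives
$$\Lambda^*(Tm)\ge\Lambda^*(m)\min\{e^{cT/2},\,c_0(T/2)^\beta\}.$$
We can therefore fix $T\ge2$ such that
$$\Lambda(Tm)\ge8T^s\Lambda(m),\qquad\Lambda^*(Tm)\ge8T^s\Lambda^*(m),\qquad m\ge1.\tag{20}$$
In particular $\Psi>0$.

If $m$ gives a positive term in (19), then $\Lambda^*(m)>Rm^s$. All such $m$ tend to infinity with $R$, so $\Psi(R)\to0$. By (20), they also satisfy $\Psi(4R)\ge\frac12(Tm)^{-s}$. Hence $\Psi(4R)\ge\frac12T^{-s}\Psi(R)$. As $\Psi$ is convex and nonincreasing, it follows that
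$$|\Psi(R')-\Psi(R)|\le|R'-R|\,\frac{\Psi(R/4)}{R/4}\le8T^s\Big|\frac{R'}R-1\Big|\Psi(R),\qquad R'\ge R/2.\tag{21}$$
Now fix $\rho\in(1,2)$.

*Lower bound.* Let the kernel be monotone, let $m$ be large, and take $f$ from Theorem 7(ii). Then $f_1=(\rho^2m)^{-s}f$ has $H^s$ norm at most $1$, and
$$I(f_1,R)\ge\rho^{-2s-1}m^{-s}-R/\Lambda^*(m).$$
So $E_s(R)\ge\rho^{-2s-1}\Psi(\rho^{2s+1}R)$ for large $R$. Apply (21) and let $\rho\to1$.

*Upper bound.* Let $R\ge\Lambda(1)$ and $\varepsilon=\rho^{3s}\Psi(\rho^{-3s}R)$. Then
$$t^{-s}-R/\Lambda^*(\rho^3t)\le\varepsilon,\qquad t\ge1.\tag{22}$$
Consider the bounded set
$$Z=\{t\ge1:\ t^{-s}-R/\Lambda(t)>\rho\varepsilon\}.$$
If $\|f\|_{H^s}\le1$ and $\hat f(\xi)=0$ whenever $|\xi|\in Z$, define
$$\hat g(\xi)=\min\{1,R\langle\xi\rangle^s/\Lambda(|\xi|)\}\,\hat f(\xi).\tag{23}$$
By (11) and Plancherel's theorem, $\|g\|_K\le R$ and $\|f-g\|_{L^2}\le\rho\varepsilon$. This handles every $f$ when $Z$ is empty.

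Otherwise choose $t\in Z$ with $\rho t>\sup Z$. By (20), $R/\Lambda(Tt)\le\frac12(Tt)^{-s}$. Since $Tt\notin Z$, we obtain $\frac12(Tt)^{-s}\le\rho\varepsilon$. Thus $t\to\infty$ as $R\to\infty$, and $e^{-ct}=o(\varepsilon)$ for every fixed $c>0$.

From $t\in Z$ and (22),
$$\frac R{\Lambda^*(\rho^3t)}>\frac R{\Lambda(t)}+(\rho-1)\varepsilon.$$
In particular $Q^*(\rho^3t)<Q(t)\le Q(\rho^2t)$. So in (7) with $m=\rho^2t$ the minimum is the first entry, and
$$\Lambda^*(\rho^2t)\le e^{-ct}\Lambda^*(\rho^3t)\le\frac{e^{-ct}R}{(\rho-1)\varepsilon}=o(R).$$
Given $\|f\|_{H^s}\le1$, approximate $P_{\rho t}f$ by Theorem 7(i). This costs norm $o(R)$ and leaves an error $o(\varepsilon)$. Approximate $f-P_{\rho t}f$ by (23).

In both cases $E_s(\rho R)\le\rho^2\varepsilon$ for large $R$. Apply (21) and let $\rho\to1$. □

Theorem 6 turns (19) into explicit rates. The three regimes below correspond to those in Widom's eigenvalue asymptotics [7], where elliptic integrals also appear in the middle case.

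**Corollary 9.** *Let the kernel be monotone, with $-\log\hat k(\xi)\sim\tau|\xi|^\alpha$ as $|\xi|\to\infty$ for some $\tau,\alpha>0$. Then $E_s(R)\sim M^{-s}$ for every $s>0$, where*
$$M=\begin{cases}\Big(\dfrac2\tau\log R\Big)^{1/\alpha},&\alpha<1,\\[2mm]\dfrac2\tau\operatorname{AGM}\Big(1,\coth\dfrac{\pi D}{2\tau}\Big)\log R,&\alpha=1,\\[2mm]\dfrac{2\alpha}{(\alpha-1)D}\,\dfrac{\log R}{\log\log R},&\alpha>1.\end{cases}\tag{24}$$
*For $s>n/2$, the corresponding error in $C(X)$ is $O(M^{n/2-s})$.*

*If instead $\hat k(\xi)\sim|\xi|^{-2\beta}$ with $\beta>s$, then $E_s(R)\sim(1-s/\beta)(\beta R/s)^{-s/(\beta-s)}$.*

*Proof.* The hypothesis of Theorem 8 holds in all cases. If $Q(t)=o(t)$, then Lemma 5 gives $Q(m/\rho)\le Q^*(m)\le Q(m)$ for each $\rho>1$ and all large $m$. For $\alpha<1$ this yields $Q^*\sim Q$. For algebraic decay it yields $\Lambda^*(m)\sim m^\beta$, and the last assertion follows by maximizing $m^{-s}-Rm^{-\beta}$.

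For $\alpha\ge1$, the function $Q$ lies between $\lambda_1|t|^\alpha-C$ and $\lambda_2|t|^\alpha+C$ with $\lambda_1,\lambda_2$ arbitrarily close to $\tau/2$. The formulas obtained below are continuous in $\lambda$. So it suffices to treat $Q(t)=\lambda|t|^\alpha$ and then set $\lambda=\tau/2$.

Let $\alpha=1$. The substitution $y=\sqrt{b^2-t^2}$ evaluates (8) and (9):
$$\kappa:=\frac bm=\tanh\frac{\pi a}{2\lambda},\qquad\Gamma(x)=\frac{2\lambda}\pi\,\vartheta(x),\qquad\vartheta(x)=\arctan\frac{b\sqrt{m^2-x^2}}{m\sqrt{x^2-b^2}}.$$
The inverse relation is $x=b(\sin^2\vartheta+\kappa^2\cos^2\vartheta)^{-1/2}$. Integrating (10) by parts and using Gauss's integral for the AGM, we get
$$Q^*(m)=\frac{2\lambda}\pi\int_0^{\pi/2}x\,d\vartheta=\frac{\lambda b}{\operatorname{AGM}(1,\kappa)}=\frac{\lambda m}{\operatorname{AGM}(1,1/\kappa)}.$$

Let $\alpha>1$. Equation (8) first gives $b^\alpha=O(m)$, so $b=o(m)$. It then shows that $b^\alpha$ has the exact order $m$. By (8) and (9),
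$$\frac{a(x-b)(m-x)}{x^2}\le\Gamma(x)\le\frac{am}{\sqrt{x^2-b^2}},\qquad b<x<m.$$
Hence
$$Q^*(m)=am\log(m/b)+O(m)\sim a(1-1/\alpha)\,m\log m.$$

In all three regimes, $Q^*(xM)/\log R\to x^{\min\{\alpha,1\}}$ for each fixed $x>0$. If $x<1$, the terms of (19) with $m\le xM$ are negative for large $R$. If $x>1$, then $R/\Lambda^*(xM)=o(M^{-s})$. Thus $\Psi(R)\sim M^{-s}$.

For the uniform norm, apply Theorem 7(i) with $\rho=2$ to $P_{M/4}f$. The remainder satisfies $\|f-P_{M/4}f\|_\infty\le CM^{n/2-s}\|f\|_{H^s}$. □

Example 2 follows. The Gaussian has $\hat k(\xi)=(\sigma\sqrt\pi)^ne^{-\sigma^2|\xi|^2/4}$, so $\alpha=2$. The Fourier transform of the inverse multiquadric is a positive multiple of $|\xi|^{\nu-n/2}\mathrm K_{\nu-n/2}(\tau|\xi|)$, where $\mathrm K$ is the modified Bessel function [12, Theorem 6.13]. It is bounded and decreasing, and $-\log\hat k(\xi)\sim\tau|\xi|$.

## 5. Gaussian Kernels with a Free Variance

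We turn to the quantity (4). A smaller $\sigma$ resolves higher frequencies, but it raises the cost of reproducing the low frequencies of $f$. The worst function divides its Sobolev norm between these two parts. The low-frequency part enters through the embedding constant
$$\varkappa=\sup\{\|f\|_{L^2(X)}:\|f\|_{H^s}\le1\}.$$

**Theorem 10.** *Let $p=2s/n$. As $R\to\infty$,*
$$V_s(R)\sim\frac{p^{p/2}\,\varkappa^p}{(1+p)^{(1+p)/2}}\;R^{-p}\,(8\pi p\log R)^{-s/2}.\tag{25}$$

*Proof.* Put $\Theta(R)=R^{-p}(8\pi p\log R)^{-s/2}$. The coefficient of $\Theta(R)$ in (25) is the maximum of $(\varkappa y)^p\sqrt{1-y^2}$ over $0\le y\le1$, attained at $y^2=p/(1+p)$. For a fixed $A>0$, define $\sigma_0$ and $m$ by
$$(\sigma_0\sqrt\pi)^{n/2}R=A,\qquad m=\sigma_0^{-1}\sqrt{8s\log(1/\sigma_0)}.\tag{26}$$
Then $m^{-s}\sim A^p\Theta(R)$.

*Upper bound.* Let $R_j\to\infty$ and $\|f_j\|_{H^s}=1$ be arbitrary. It suffices to prove the bound along a subsequence, so assume that $f_j\to f$ weakly in $H^s$. Put $y=\|f\|_{H^s}$, and fix $A>\varkappa y$ and $r\in(0,1)$.

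Choose $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$, $\chi=1$ on $X$, and $\|\chi f\|_{L^2}<A$. The functions $\chi f_j$ are bounded in $H^s$, and they converge to $\chi f$ in $L^2$ by Rellich's theorem. With $R=R_j$ in (26), let $g_j=P_{rm}(\chi f_j)$. By (11),
$$\|g_j\|_{K_{\sigma_0}}^2\le\frac{R_j^2}{A^2}\,(2\pi)^{-n}\int_{|\xi|\le rm}e^{\sigma_0^2|\xi|^2/4}\,|\widehat{\chi f_j}|^2d\xi.$$
On $|\xi|\le\sigma_0^{-r}$ the weight tends to $1$ uniformly. On the rest of the ball the weight is at most $\sigma_0^{-2sr^2}$, while the integral of $|\widehat{\chi f_j}|^2$ is $O(\sigma_0^{2sr})$. Since $r>r^2$, this part tends to $0$. Therefore $\|g_j\|_{K_{\sigma_0}}\le R_j$ for large $j$.

For the error we have
$$\|f_j-g_j\|_{L^2(X)}\le\|(1-P_{r^2m})f_j\|_{L^2}+\|(1-P_{rm})(\chi P_{r^2m}f_j)\|_{L^2}.$$
By Young's inequality, the second term is at most $\int_{|\xi|>(r-r^2)m}|\hat\chi|=o(m^{-s})$. The first is at most $(r^2m)^{-s}(1-\|P_{r^2m}f_j\|_{H^s}^2)^{1/2}$. Since $P_{r^2m}f_j\to f$ weakly in $H^s$, we conclude that
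$$\limsup_{j\to\infty}\frac{\|f_j-g_j\|_{L^2(X)}}{\Theta(R_j)}\le r^{-2s}A^p\sqrt{1-y^2}.$$
Letting $r\to1$ and $A\to\varkappa y$ gives the upper bound.

*Lower bound.* Let $y^2=p/(1+p)$, $0<A<\varkappa y$ and $r>1$. Choose a Schwartz function $f_0$ with $\|f_0\|_{H^s}=y$ and $\|f_0\|_{L^2(X)}>A$. Fix a nonzero smooth $\psi$ supported in $X$, and let $\varphi$ be $\psi(x)\cos(r^2mx_1)$ normalized in $L^2$.

Since $\hat\psi$ decays rapidly, $\|\varphi\|_{H^s}\sim(r^2m)^s$, and the quantities
$$\sup_{|\xi|\le rm}|\hat\varphi(\xi)|,\qquad\langle f_0,\varphi\rangle_{L^2},\qquad\langle f_0,\varphi\rangle_{H^s}$$
decay faster than every power of $m$, hence of $R$. Put $f=f_0+\eta\varphi$, where $\eta>0$ is chosen so that $\|f\|_{H^s}=1$. Then $\eta\sim\sqrt{1-y^2}\,(r^2m)^{-s}$.

Let $\|g\|_{K_\sigma}\le R$. If $\sigma\le\sigma_0$, then (11) gives $\|g\|_{L^2(X)}\le(\sigma\sqrt\pi)^{n/2}R\le A$. So $\|f-g\|_{L^2(X)}\ge\|f_0\|_{L^2(X)}-A-\eta$, which stays bounded away from $0$.

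If $\sigma\ge\sigma_0$, we use $(2\pi)^{-n}\int\hat k=1$ in (11) to get
$$[\varphi]^2\le\sup_{|\xi|\le rm}|\hat\varphi(\xi)|^2+(\sigma\sqrt\pi)^ne^{-\sigma^2r^2m^2/4}.$$
For large $R$ we have $\sigma_0^2m^2\ge2n$, so the last term decreases in $\sigma\ge\sigma_0$. At $\sigma_0$ it equals $(A/R)^2\sigma_0^{2sr^2}$. Hence $R[\varphi]=o(m^{-s})$ uniformly in $\sigma\ge\sigma_0$, and
$$\|f-g\|_{L^2(X)}\ge\int(f-g)\varphi\,dx\ge\eta-o(m^{-s}).$$
Thus $\liminf V_s(R)/\Theta(R)\ge r^{-2s}A^p\sqrt{1-y^2}$. Let $r\to1$ and $A\to\varkappa y$. □

The proof of Theorem 7(i) uses only the compactness and the diameter of $X$, whereas part (ii) needs thin cylinders of almost that length inside $X$. Also, for Sobolev classes in the uniform norm we have given only an upper bound. This leaves the following question.

**Problem 11.** What replaces the diameter in (24) for a nonconvex domain, and what is the exact constant for the error in $C(X)$?
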